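\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Private Greedy Optimization from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A town can fund $k$ of $m$ projects, and each resident has a confidential
submodular valuation. Gupta, Ligett, McSherry, Roth and Talwar showed that a
randomized greedy algorithm finds a $(1-1/e)$-approximation, up to a small
additive error, at a privacy cost that does not grow with $k$. Their proof
rests on a tail bound for an adaptive random process. \emph{Is there a direct
reason why the number of rounds does not matter?}

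We show that if an event has probability $a$ without a given resident, then it
has probability at least $a^K$ with her, where $K=e^\eta$ and $\eta$ is the
parameter of the algorithm. The proof is an induction with one use of the
AM--GM inequality. The bound is sharp for every $a$, and it yields their
theorem with no loss in the constants. It also gives a short proof of their
guarantees for efficient private set cover, and improves the weighted one.
\end{abstract}

\section{Introduction}

Here are two tasks that call for a greedy algorithm:
\begin{itemize}
\item Choose $k$ public projects that the residents of a town value highly.
\item Choose a cheap collection of clinics so that every patient can attend one.
\end{itemize}
The first is the Combinatorial Public Projects (CPP) problem~\cite{PSS08}, and
the second is set cover. To protect the participants, one can make each greedy
choice with the exponential mechanism~\cite{MT07}. Composition theorems then
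charge for every round. Gupta et al.~\cite{GLMRT10} discovered that the true
cost is independent of the number of rounds, because a participant has only a
bounded amount to gain over the whole run.

The difficulty in proving this is that a participant also influences the
rounds in which she gains nothing, through the normalizing constants of the
mechanism. Along an unlucky run this influence can be very large. \emph{Can we
prove privacy without identifying the unlucky runs and bounding their
probability?} We can, by comparing the probabilities of whole events through a
power law.

\subsection{Our Results}

The paper~\cite{GLMRT10} treats many problems. We take as its main theorem the
guarantee for CPP, which its abstract singles out and which uses the most
general form of its privacy argument.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\eta>0$ and $\beta,\delta\in(0,1)$. The greedy algorithm
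of~\cite{GLMRT10} for choosing $k$ of $m$ resources (Algorithm~\ref{alg:cpp})
is $\big((e^\eta-1)\ln(e/\delta),\,\delta\big)$-differentially private. With
probability at least $1-\beta$, its output has value at least
\[ (1-1/e)\,\OPT-\frac{k}{\eta}\ln\frac{km}{\beta}. \]
\end{theorem}

This contains Theorems~8.2 and~8.3 of~\cite{GLMRT10}, where $\eta$ is called
$\epsilon'$. Their privacy parameter is $(e-1)\eta\ln(e/\delta)$, derived for
$\eta\le1$, and in that range $e^\eta-1\le(e-1)\eta$. Their utility bound is
the case $\beta=k/m^3$.\footnote{Their statement writes the failure
probability as $O(1/\mathrm{poly}(n))$, while their proof gives $k/m^3$. It
cannot decay with the number $n$ of agents, since agents with zero valuation
change nothing.} In particular, for $\epsilon\le1$ the choice
$\eta=\epsilon/(2\ln(e/\delta))$ gives $(\epsilon,\delta)$-differential
privacy with additive error $O(k\ln m\,\ln(e/\delta)/\epsilon)$.

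The entire proof consists of Section~\ref{sec:power} and
Theorems~\ref{thm:utility} and~\ref{thm:privacy}. The new step is
Lemma~\ref{lem:power}. We also obtain the following.
\begin{itemize}
\item The lemma is sharp for Algorithm~\ref{alg:cpp}, for every $\eta$ and
  every event probability (Section~\ref{sec:lower}).
\item One algorithm, private by the same lemma, handles unweighted and
  weighted set cover (Section~\ref{sec:sc}). In the weighted case it replaces
  a product of logarithms by a sum.
\item A separate short argument gives both vertex cover guarantees
  of~\cite{GLMRT10} with better constants (Appendix~\ref{sec:vc}).
\end{itemize}
Table~\ref{tab:results} compares the bounds. We do not revisit the remaining
results of~\cite{GLMRT10}, such as those on minimum cut, $k$-median and
amplification.

\begin{table}[ht]
\centering\small
\begin{tabular}{|r|c|c|}
\hline
& Efficient algorithms of \cite{GLMRT10} & This paper\\ \hline
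CPP $\dagger$ & $(1-1/e)\OPT-O(k\ln m/\eta)$ & the same\\ \hline
Set Cover $\dagger$ & $O(\ln n+\ln m/\eta)\,\OPT$ & the same\\ \hline
Wtd.\ Set Cover $\dagger$ & $O(\ln n\,(\ln m+\ln\ln n)/\eta)\,\OPT$
  & $O(\ln n+\ln m/\eta)\,\OPT$\\ \hline
Vertex Cover & $(2+16/\epsilon)\,\OPT$ & $(2+6/\epsilon)\,\OPT$\\ \hline
Wtd.\ Vertex Cover & $(16+16/\epsilon)\,\OPT$ & $(2+6/\epsilon)\,\OPT$\\ \hline
\end{tabular}
\caption{Rows marked $\dagger$ are $(\epsilon,\delta)$-private for
$\epsilon\le1$, with $\eta=\epsilon/(2\ln(e/\delta))$. The other rows are
$(\epsilon,0)$-private.}\label{tab:results}
\end{table}

\subsection{Related Work}

The original proof~\cite{GLMRT10} bounds the likelihood ratio of a run by the
sum of one agent's expected marginal gains. It divides the runs into good and
bad according to this sum, and controls the bad ones with a tail lemma proved
in an appendix. Chaturvedi, Nguyen and Zakynthinou~\cite{CNZ21} repaired the
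proof of that lemma and extended the method to matroid constraints. Their
privacy bound has $4+\ln(1/\delta)$ in place of $\ln(e/\delta)$. The same
method is used in recent work~\cite{BF26,ZM26}. Our proof needs no likelihood
ratios, bad runs or tail lemma.

The closest work, and the simplest alternative we know, is that of Ghazi,
Kamath, Kumar, Manurangsi and Sealfon~\cite{GKKMS24}. They prove only the easy
one of the two privacy inequalities, and obtain the other by running the
algorithm on a random subsample of the agents. This gives pure privacy and
removes the factor $\ln(1/\delta)$, both for CPP and for unweighted set cover.
In those respects their results are stronger than ours. However, their route
needs a subsampling lemma, followed by Chernoff bounds and a union bound over
all solutions to return from the sample to the population. For CPP it gives the
ratio $1-1/e-\alpha$ with additive error proportional to $1/\alpha$, so it does
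not recover Theorem~\ref{thm:main}. We analyze the original algorithm and need
none of these steps.

Several ingredients below are borrowed. The hypothesis of
Lemma~\ref{lem:power} is implicit in~\cite{GLMRT10} and corresponds to
Assumptions~4.1 and~4.2 of~\cite{GKKMS24}. Describing privacy by a curve
relating the two probabilities of an event is the viewpoint of Dong, Roth and
Su~\cite{DRS22}. The utility proof for CPP is the classical one of Nemhauser,
Wolsey and Fisher~\cite{NWF78}, as adapted in~\cite{GLMRT10}. We do not know of
an earlier appearance of the inequality in Lemma~\ref{lem:power}.

\section{Definitions}

Two inputs are \emph{neighbors} if one is obtained from the other by adding a
single record (an agent, an element or an edge).

\begin{definition}[\cite{DMNS06,DKMMN06}]
An algorithm $M$ is \emph{$(\epsilon,\delta)$-differentially private} if
\[ \Pr[M(A)\in E]\le e^\epsilon\Pr[M(B)\in E]+\delta \]
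for all neighbors $A,B$, in either order, and all sets $E$ of outputs.
\end{definition}

\subsection{The Exponential Mechanism}

Given at most $m$ candidates with real scores $q(r)$, the exponential
mechanism~\cite{MT07} picks $r$ with probability proportional to
$e^{\eta q(r)}$. A candidate whose score is more than $t$ below the best has
probability at most $e^{-\eta t}$. Hence the chosen $r$ satisfies
\begin{equation}\label{eq:em}
\Pr[\,q(r)<\max q-t\,]\le m e^{-\eta t}.
\end{equation}

\subsection{Walks and Boosts}

A sequence of weighted choices is a walk down a finite rooted tree with
positive edge weights. The walk starts at the root, moves to a child with
probability proportional to the weight of the edge, and stops at a leaf.

\begin{definition}
Let $K\ge1$. A \emph{$K$-boost} multiplies each edge weight by a factor of at
least $1$, so that the factors along every root-to-leaf path have product at
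most $K$.
\end{definition}

\section{The Power Inequality}\label{sec:power}

If an exponential clock is made to run $K$ times faster, its probability of
staying silent for a given time changes from $a$ to $a^K$. We show that a
$K$-boost can do no more harm than this to any event.

\begin{lemma}\label{lem:power}
Suppose the walk ends in a set $E$ of leaves with probability $a$ before a
$K$-boost, and with probability $b$ after it. Then $b\ge a^K$.
\end{lemma}

\begin{proof}
We induct on the height of the tree, for all $K$ at once. If the root is a
leaf, then $a=b\in\{0,1\}$. We may also assume $a>0$.

For each child $r$ of the root, let $p_r$ be the original probability of moving
to $r$, and let $w_r\in[1,K]$ be the factor on that edge. Let $a_r$ and $b_r$
be the probabilities of ending in $E$ from $r$, before and after the boost.
Thus
\[ a=\sum_r p_ra_r,\qquad b=\frac{\sum_r p_rw_rb_r}{\sum_r p_rw_r}. \]
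The subtree at $r$ receives a $(K/w_r)$-boost, so $b_r^{\,w_r/K}\ge a_r$ by
induction. By the weighted AM--GM inequality, and since $w_r\ge1\ge a$,
\[
\frac{w_r}{K}\,b_r+\Big(1-\frac{w_r}{K}\Big)a^K
\;\ge\; b_r^{\,w_r/K}\,a^{K-w_r}\;\ge\; a_r\,a^{K-1}.
\]
Average this with the weights $p_r$. The right side becomes $a^K$, which leaves
$\sum_r p_rw_r(b_r-a^K)\ge0$. That is, $b\ge a^K$.
\end{proof}

Both privacy inequalities follow at once.

\begin{corollary}\label{cor:dp}
In the same setting, let $\delta\in(0,1)$ and $\epsilon=(K-1)\ln(e/\delta)$.
Then $a\le e^\epsilon b+\delta$ and $b\le e^\epsilon a$.
\end{corollary}

\begin{proof}
Either $a\le\delta$, or $b\ge a^K\ge\delta^{K-1}a\ge e^{-\epsilon}a$. For the
second claim, the lemma applied to the complement of $E$ gives
$1-b\ge(1-a)^K\ge1-Ka$, and $K\le e^{K-1}\le e^\epsilon$.
\end{proof}

\section{Combinatorial Public Projects}

There is a public set of $m$ resources and a public number $k\le m$. Each agent
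holds a private, non-decreasing, submodular function from sets of resources to
$[0,1]$. Let $F$ be the sum of these functions, and let $\OPT$ be the largest
value of $F$ on a set of size $k$. The following algorithm evaluates $F$ at
$O(km)$ sets.

\begin{algorithm}[H]
\caption{Private greedy selection \cite{GLMRT10}}\label{alg:cpp}
\begin{algorithmic}[1]
\STATE \textbf{let} $S_0\gets\emptyset$.
\FOR{$i=1$ to $k$}
\STATE \textbf{draw} $r\notin S_{i-1}$ according to the weights
  $\exp\big(\eta\,(F(S_{i-1}\cup\{r\})-F(S_{i-1}))\big)$.
\STATE \textbf{let} $S_i\gets S_{i-1}\cup\{r\}$.
\ENDFOR
\STATE \textbf{output} $S_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Utility Analysis}

\begin{theorem}[Utility]\label{thm:utility}
Let $t=\ln(km/\beta)/\eta$. With probability at least $1-\beta$, we have
$F(S_k)\ge(1-1/e)\OPT-kt$.
\end{theorem}

\begin{proof}
Let $g_i=\OPT-F(S_i)$. Adding an optimal set to $S_{i-1}$ gains at least
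$g_{i-1}$, so by submodularity some available resource gains at least
$g_{i-1}/k$. By~\eqref{eq:em}, with probability at least $1-\beta$ all $k$
choices are within $t$ of the best gain. In that case
$g_i\le(1-1/k)g_{i-1}+t$ for every $i$, and so $g_k\le\OPT/e+kt$.
\end{proof}

\subsection{Privacy Analysis}

\begin{theorem}[Privacy]\label{thm:privacy}
Algorithm~\ref{alg:cpp} is
$\big((e^\eta-1)\ln(e/\delta),\delta\big)$-differentially private, even if it
reveals the order of its choices.
\end{theorem}

\begin{proof}
The algorithm walks down the tree of sequences of at most $k$ distinct
resources. Adding an agent with valuation $f$ multiplies the weight of a step
from $S_{i-1}$ to $S_i$ by $e^{\eta(f(S_i)-f(S_{i-1}))}\ge1$. Along any path
these factors have product $e^{\eta(f(S_k)-f(\emptyset))}\le e^\eta$. This is
an $e^\eta$-boost, and Corollary~\ref{cor:dp} applies.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

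\subsection{Truthfulness}

Let $K=e^\eta$, and suppose an event has probability $a$ when some agent is
absent. Whichever admissible valuation she reports, Lemma~\ref{lem:power}
places its probability in $[a^K,\,1-(1-a)^K]$. By convexity, this interval has
length at most $1-2^{1-K}\le K-1$. Apply this to the events $\{f(S_k)>s\}$,
where $f$ is her true valuation, and integrate over $s\in[0,1]$. It follows
that lying gains her at most $e^\eta-1$ in expectation. So for
$\eta=\ln(1+\gamma)$ the algorithm is $\gamma$-truthful in the sense
of~\cite{GLMRT10}.

\subsection{Lower Bounds}\label{sec:lower}

No bound that is independent of $m$ and $k$ improves on Lemma~\ref{lem:power}
for this algorithm.

\begin{theorem}
Fix $a\in(0,1)$ and $K=e^\eta$. There is a sequence of neighboring inputs and
events whose probabilities under Algorithm~\ref{alg:cpp} tend to $a$ without
the extra agent and to $a^K$ with her.
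\end{theorem}

\begin{proof}
Let $k=m-\lceil am\rceil$ with $m\to\infty$, and fix a resource $r_0$. Compare
the empty input with a single agent whose value is $1$ if $r_0$ is chosen and
$0$ otherwise. The probabilities that $r_0$ is never chosen are, respectively,
\[ \prod_{j=m-k}^{m-1}\frac{j}{j+1}=\frac{m-k}{m}\to a
\qquad\text{and}\qquad \prod_{j=m-k}^{m-1}\frac{j}{j+K}. \]
Since $\ln(1+K/j)=K\ln(1+1/j)+O_K(j^{-2})$ and $j\ge am$, the second product
tends to $a^K$.
\end{proof}

Thus $(\epsilon,\delta)$-privacy for all $m$ and $k$ requires
$a\le e^\epsilon a^K+\delta$ for all $a\in(0,1)$. For $\delta<1-1/K$, taking
$a=\delta K/(K-1)$ gives
\[ \epsilon\ge(e^\eta-1)\ln\frac{1-e^{-\eta}}{\delta}-\eta. \]
So the coefficient $e^\eta-1$ in Theorem~\ref{thm:main} is optimal as
$\delta\to0$. In particular, the coefficient $(e-1)\eta$ of~\cite{GLMRT10}
does not extend beyond $\eta\le1$.

\section{Set Cover}\label{sec:sc}

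A public family of $m$ sets, with costs $C(S)>0$, covers a universe of $n$
elements. The subset $R$ of elements that need covering is private. As
in~\cite{GLMRT10}, the output is an ordering of the sets. Each element of $R$
uses the first set that contains it, and we pay for the sets that are used.

The proof of Theorem~\ref{thm:scprivacy} below also applies to both greedy set
cover algorithms of~\cite{GLMRT10}. We use a different algorithm, which handles
all costs at once. Like the unweighted algorithm of~\cite{GKKMS24}, it tests
sets against decreasing thresholds. Its analysis charges prices to elements,
following Chv\'atal~\cite{Chv79}. Fix $\beta\in(0,1)$, and put
$J=\lceil\log_2n\rceil$ and $T_j=\ln(4^jm/\beta)/\eta$.

\begin{algorithm}[H]
\caption{Weighted set cover}\label{alg:sc}
\begin{algorithmic}[1]
\STATE \textbf{sort} the \emph{tests} $(S,j)$, $0\le j\le J$, by increasing
  \emph{price} $2^{-j}C(S)$, breaking ties by a public rule.
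\FOR{each test $(S,j)$ in turn, unless $S$ has already been output}
\STATE \textbf{let} $x$ be the number of uncovered elements of $R$ in $S$.
\STATE \textbf{if} $j=0$, output $S$.
\STATE \textbf{if} $j\ge1$, output $S$ or pass, with weights $e^{\eta x}$ and
  $e^{\eta(2^j+T_j)}$ respectively.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Utility Analysis}

\begin{theorem}[Utility]
The cost of Algorithm~\ref{alg:sc} is at most
$\big(2+2J+\frac4\eta\ln\frac{16m}{\beta}\big)\OPT$, both in expectation and
with probability at least $1-\beta$.
\end{theorem}

\begin{proof}
Charge each element of $R$ the price of the test at which it is covered. A set
output with $x=0$ is unused, and a set output with $x\ge2^j$ is paid for by
these charges. Call a test \emph{hasty} if it outputs its set with
$1\le x<2^j$. This requires $j\ge1$, and it has probability at most
$q_j:=e^{-\eta T_j}=\beta4^{-j}/m$.

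When a hasty test $(S,j)$ begins, some element is uncovered, so some set $S^*$
of a fixed optimal cover has not yet had its test $(S^*,0)$. Hence
$2^{-j}C(S)\le C(S^*)\le\OPT$. The expected cost of hasty tests is therefore at
most $m\sum_{j\ge1}q_j2^j\,\OPT\le\OPT$.

It remains to bound the charges. Fix a set $S$ of the optimal cover. For
$1\le j\le J$, let $N_j$ count the elements of $S\cap R$ still uncovered after
the turn of $(S,j)$. The elements of $S\cap R$ covered no later than $(S,J)$
pay at most $n2^{-J}C(S)\le C(S)$ in total. Those covered after $(S,j)$ and no
later than $(S,j-1)$ pay at most $2^{1-j}C(S)$ each. So $S\cap R$ pays at most
\begin{equation}\label{eq:charge}
C(S)\Big(1+\sum_{j=1}^J2^{1-j}N_j\Big).
\end{equation}
Now $N_j=0$ unless the test $(S,j)$ is run and passes, in which case $N_j=x$.
Given $x$, it passes with probability at most $e^{-\eta(x-2^j-T_j)}$. Hence
$\Pr[N_j>2^j+T_j+t]\le e^{-\eta t}$ for all $t\ge0$. Since $T_j\ge1/\eta$, the
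bound $N_j\le2^j+2T_j$ holds in expectation, and also with probability at least
$1-q_j$. Substituting it in~\eqref{eq:charge} gives at most
$C(S)\big(1+2J+\frac4\eta\ln\frac{16m}{\beta}\big)$.

Summing over the optimal cover proves the claim in expectation. The probability
that some test is hasty or some $N_j$ exceeds its bound is at most
$2m\sum_{j\ge1}q_j<\beta$, which proves the other claim.
\end{proof}

\subsection{Privacy Analysis}

\begin{theorem}[Privacy]\label{thm:scprivacy}
Algorithm~\ref{alg:sc} is
$\big((e^\eta-1)\ln(e/\delta),\delta\big)$-differentially private.
\end{theorem}

\begin{proof}
Consider the tree of the algorithm's decisions, giving forced steps weight $1$.
Adding an element $u$ to $R$ changes the weight of a step only if that step
outputs the first set containing $u$, and any change is by the factor
$e^\eta$. A path has at most one such step. This is an $e^\eta$-boost, and
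Corollary~\ref{cor:dp} applies.
\end{proof}

\appendix

\section{Vertex Cover: Clocks with Deadlines}\label{sec:vc}

This appendix is independent of the main proof. The vertices and their weights
$w_v>0$ are public, and the edges are private. The output is an ordering of the
vertices, and each edge uses its earlier endpoint.

We keep the sampling rule of~\cite{GLMRT10}, which is Pitt's rule~\cite{Pit85}
with $1/\epsilon$ added to every degree. We run it in continuous time, and
replace their weight classes by deadlines. Let $d_v(t)$ count the neighbors of
$v$ not output before time $t$. Vertex $v$ has a clock that rings at rate
\[ \lambda_v(t)=\frac{d_v(t)+1/\epsilon}{w_v}. \]
It is output when its clock rings or at the deadline $\tau_v=\epsilon w_v/2$,
whichever comes first. Call this time $t_v$. Ties between deadlines are broken
by a public rule. The rates are constant between outputs, so the process can be
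simulated with one exponential waiting time per output.

\begin{theorem}
For every $\epsilon>0$, this algorithm is $(\epsilon,0)$-differentially private
and has expected cost at most $(2+6/\epsilon)\OPT$.
\end{theorem}

\begin{proof}
\emph{Privacy.} Give the coordinate $t_v$ Lebesgue measure on $(0,\tau_v)$ and
a unit atom at $\tau_v$. The vector of output times then has density
\[ \prod_{v:\,t_v<\tau_v}\lambda_v(t_v)\;\cdot\;
   \exp\Big(-\sum_v\int_0^{t_v}\lambda_v(t)\,dt\Big). \]
Add an edge $uv$. Outside a null set, this changes at most one factor of the
product, that of the earlier endpoint, and multiplies it by a number in
$[1,1+\epsilon]$. It increases the sum of the integrals by
$\min(t_u,t_v)(1/w_u+1/w_v)$, which the deadlines confine to $[0,\epsilon]$. So
the density changes by a factor in $[e^{-\epsilon},e^\epsilon]$.

\emph{Utility.} The lifetimes $y_{uv}=\min(t_u,t_v)$ of the edges serve as dual
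variables, as in~\cite{BE81}. Put
$\ell_v=\sum_{e\ni v}y_e=\int_0^{t_v}d_v(t)\,dt$. Then
\[ 1\ge\Pr[t_v<\tau_v]=\E\int_0^{t_v}\lambda_v(t)\,dt\ge\E[\ell_v]/w_v. \]
Summing $\E[\ell_v]\le w_v$ over an optimal cover gives
$\E[\sum_ey_e]\le\OPT$.

Vertex $v$ is used only if $d_v(t_v)\ge1$. The probability that this happens
with $t_v<\tau_v$ is
\[ \E\int_0^{t_v}\lambda_v(t)\,\mathbf 1[d_v(t)\ge1]\,dt
   \le(1+1/\epsilon)\,\E[\ell_v]/w_v. \]
If it happens with $t_v=\tau_v$, then $\ell_v\ge\tau_v$, because $d_v$ never
increases. By Markov's inequality this has probability at most
$(2/\epsilon)\E[\ell_v]/w_v$. The expected cost is therefore at most
\[ (1+3/\epsilon)\sum_v\E[\ell_v]
   =(2+6/\epsilon)\,\E\Big[\sum_ey_e\Big]\le(2+6/\epsilon)\OPT.\qedhere \]
\end{proof}

\end{document}
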